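\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Nap}{\mathrm{N}_{-}}

\begin{document}

\title{On the Optimality of Napoleon Triangles,\\ One Vertex at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Napoleon's construction turns any triangle into an equilateral one. Arslan and Koditschek showed that performing the outer construction twice gives the equilateral triangle nearest to the original in the least squares sense, in any Euclidean space. In this note we derive their theorem, including uniqueness, from the triangle inequality. The distance that a single vertex must travel to make a triangle equilateral is the same for all three vertices. It follows that sharing the work among the vertices cannot reduce the total travel, and the double Napoleon triangle shares it equally.
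\end{abstract}

\section{Introduction.}

Erect an equilateral triangle outward on each side of a given triangle. By \emph{Napoleon's theorem}, the three centroids form another equilateral triangle, called the \emph{outer Napoleon triangle} \cite{coxeter}. Arslan and Koditschek \cite{arslan} discovered that repeating the construction solves an optimization problem. For any points $x_1,x_2,x_3\in\R^d$, $d\ge2$, the \emph{double outer Napoleon triangle} is a solution of
\begin{equation}\label{eq.problem}
\begin{split}
\text{minimize}&\quad \norm{x_1-y_1}^2+\norm{x_2-y_2}^2+\norm{x_3-y_3}^2\\
\text{subject to}&\quad \norm{y_1-y_2}=\norm{y_2-y_3}=\norm{y_3-y_1}
\end{split}
\end{equation}
over $y_1,y_2,y_3\in\R^d$, and it is the only solution if the given points are not collinear. Their proof uses Lagrange multipliers to confine the optimum to a plane, solves a block linear system for each of the two orientations, and compares the results.

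Two standard tools offer other routes. In the plane, a triangle is the sum of two oppositely oriented equilateral triangles, its Fourier components \cite{ion,nicollier}, so \eqref{eq.problem} reduces to comparing two orthogonal projections. For $d\geq3$ this needs a further argument, because a competitor may leave the plane and its projection need not be equilateral. Procrustes analysis \cite{umeyama} works in every dimension, but it relies on the singular value decomposition, and its answer must still be identified with Napoleon's construction.

The work closest in method to this note is that of Coleman et al.\ \cite{coleman}, who minimize the largest distance traveled by three robots forming a prescribed shape in the plane. Each robot heads for the point that would complete the shape on the opposite side, and all three travel equally far. The analysis displaces two vertices in succession and follows the completing point by plane similarities \cite[Lemmas 2 and 3]{coleman}.

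In this paper we also move one vertex at a time, but we follow a single number: the distance from a vertex to the set of \emph{all} points of $\R^d$ that complete an equilateral triangle on the opposite side. This number can be measured at any of the three vertices, so it changes no faster than any one of them moves. That observation replaces the whole optimization argument. It requires no calculus or matrices, and the competitor's plane and orientation play no role. It also proves more, since it bounds the sum of the distances themselves. The note is self-contained.

\section{Torricelli and Napoleon Triangles.}

A \emph{triangle} is any ordered triple $\bx=(x_1,x_2,x_3)$ of points in $\R^d$, with indices read modulo $3$. It is \emph{equilateral} if its three side lengths are equal, possibly to zero. An \emph{apex} opposite $x_k$ is a point of the set
\[
A_k(\bx):=\bigl\{a\in\R^d : (a,x_{k+1},x_{k+2})\text{ is equilateral}\bigr\}.
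\]
Note that $A_k(\bx)$ does not depend on $x_k$.

Take a plane containing $\bx$, oriented so that $\bx$ runs counterclockwise. If $\bx$ is collinear, choose any such plane and either orientation; what follows holds for every choice. In this plane, let $t_k$ be the \emph{inner} apex, to the left of the directed side from $x_{k+1}$ to $x_{k+2}$, and let $s_k$ be the \emph{outer} apex, to its right. (They coincide if the side has length zero.) The triple $(t_1,t_2,t_3)$ is the \emph{inner Torricelli configuration}. The outer Napoleon triangle $\Nap(\bx)=\bn$ has vertices $n_k:=\frac13(s_k+x_{k+1}+x_{k+2})$, and the double outer Napoleon triangle is $\Nap^2(\bx):=\Nap(\bn)$.

The facts in our first lemma are known \cite[Remark 1 and Lemma 4]{arslan}. We prove them by the usual computation with cube roots of unity.

\begin{lemma}\label{lem.napoleon}
The three distances $\norm{x_k-t_k}$ have a common value $\delta(\bx)$. The triangle $\bz=\Nap^2(\bx)$ is equilateral, with vertices
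\begin{equation}\label{eq.third}
z_k=\tfrac23x_k+\tfrac13t_k .
\end{equation}
\end{lemma}

\begin{proof}
Identify the oriented plane with $\mathbb{C}$ so that $x_1+x_2+x_3=0$, and let $\omega=e^{2\pi i/3}$. Rotating $x_{k+2}$ about $x_{k+1}$ by $\pm60^\circ$ gives $t_k=-\omega x_{k+1}-\omega^2x_{k+2}$ and $s_k=-\omega^2x_{k+1}-\omega x_{k+2}$. Hence
\begin{align}
x_k-t_k&=x_k+\omega x_{k+1}+\omega^2x_{k+2},\label{eq.inner}\\
n_k=\tfrac13(s_k-x_k)&=-\tfrac13\bigl(x_k+\omega^2x_{k+1}+\omega x_{k+2}\bigr).\label{eq.outer}
\end{align}
Increasing $k$ by one multiplies \eqref{eq.inner} by $\omega^2$, which proves the first claim. It multiplies \eqref{eq.outer} by $\omega$, so $\bn$ is a counterclockwise equilateral triangle centered at $0$, possibly a single point. We may therefore apply \eqref{eq.outer} to $\bn$, and since $n_{k+1}=\omega n_k$ we get $z_k=-n_k$. Thus $\bz$ is equilateral. Finally, $s_k+t_k=-x_k$ gives $z_k=\frac13(x_k-s_k)=\frac13(2x_k+t_k)$.
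\end{proof}

Next we check that no apex, in the plane or out of it, is nearer to $x_k$ than the inner one.

\begin{lemma}\label{lem.apex}
For each $k=1,2,3$,
\begin{equation}\label{eq.distance}
\delta(\bx)=\min_{a\in A_k(\bx)}\norm{x_k-a}.
\end{equation}
If $\bx$ is not collinear, the minimum is attained only at $a=t_k$.
\end{lemma}

\begin{proof}
Put the origin at the midpoint of the side opposite $x_k$. The apexes are then the vectors $a$ orthogonal to that side and of length $h=\frac{\sqrt3}{2}\norm{x_{k+1}-x_{k+2}}$. If $w$ is the component of $x_k$ orthogonal to the side, then
\[
\norm{x_k-a}^2=\norm{x_k}^2+h^2-2\langle w,a\rangle .
\]
For non-collinear $\bx$ we have $w\ne0$, and this is least exactly when $a$ points along $w$, that is, when $a=t_k$. For collinear $\bx$ we have $w=0$ or $h=0$, so every apex is as near as $t_k$.
\end{proof}

In particular, $\delta(\bx)$ does not depend on the choices made for a collinear triangle, and it vanishes when $\bx$ is equilateral.

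\section{Optimality of the Double Napoleon Triangle.}

By \eqref{eq.distance}, any one vertex can make the triangle equilateral by traveling the distance $\delta(\bx)$. By \eqref{eq.third}, the double outer Napoleon triangle asks each vertex to travel a third of that distance. It remains to see that the total cannot be reduced.

\begin{theorem}[Arslan and Koditschek \cite{arslan}]\label{thm.main}
For every triangle $\bx$ in $\R^d$, $d\geq2$, the double outer Napoleon triangle $\bz=\Nap^2(\bx)$ solves \eqref{eq.problem}. If $\bx$ is not collinear, there is no other solution.
\end{theorem}

\begin{proof}
Moving the vertex $x_k$ alone leaves the set $A_k(\bx)$ fixed. So, by \eqref{eq.distance} and the triangle inequality, \emph{moving any one vertex a distance $r$ changes $\delta$ by at most $r$.}

Let $\by$ be any equilateral triangle in $\R^d$, and put $r_k=\norm{x_k-y_k}$. Move the vertices of $\bx$ to those of $\by$ one at a time. Since $\delta(\by)=0$,
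\begin{equation}\label{eq.chain}
\delta(\bx)\le r_1+\delta(y_1,x_2,x_3)\le r_1+r_2+\delta(y_1,y_2,x_3)\le r_1+r_2+r_3 .
\end{equation}
Therefore
\begin{equation}\label{eq.squares}
r_1^2+r_2^2+r_3^2\ \ge\ \tfrac13(r_1+r_2+r_3)^2\ \ge\ \tfrac13\delta(\bx)^2 .
\end{equation}
By Lemma~\ref{lem.napoleon}, $\bz$ is equilateral and $\norm{x_k-z_k}=\frac13\delta(\bx)$ for every $k$. It attains the bound, so it is optimal.

Now suppose that $\bx$ is not collinear and $\by$ is optimal. Equality in \eqref{eq.squares} forces $r_1=r_2=r_3=\frac13\delta(\bx)$, and then \eqref{eq.chain} gives $\delta(y_1,x_2,x_3)=\frac23\delta(\bx)$. By Lemma~\ref{lem.apex}, some $a\in A_1(y_1,x_2,x_3)=A_1(\bx)$ lies at this distance from $y_1$, and
\[
\delta(\bx)\le\norm{x_1-a}\le\norm{x_1-y_1}+\norm{y_1-a}=\delta(\bx).
\]
Both inequalities are thus equalities. The first gives $a=t_1$, by Lemma~\ref{lem.apex}. The second puts $y_1$ on the segment from $x_1$ to $t_1$, one third of the way along. Hence $y_1=z_1$ by \eqref{eq.third}. Relabeling cyclically gives $y_2=z_2$ and $y_3=z_3$.
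\end{proof}

\begin{remark}
The squares entered only in \eqref{eq.squares}. For $1\le p\le\infty$, the power mean inequality and \eqref{eq.chain} give
\[
\norm{(r_1,r_2,r_3)}_p\ \ge\ 3^{1/p-1}(r_1+r_2+r_3)\ \ge\ 3^{1/p-1}\delta(\bx),
\]
with equality throughout for $\by=\bz$. So $\bz$ minimizes every $\ell^p$ norm of the three distances. When $p>1$, equality again forces $r_1=r_2=r_3=\frac13\delta(\bx)$, so the same uniqueness proof applies to non-collinear $\bx$. The case $p=\infty$, $d=2$ of this optimality is the equilateral case of the result in \cite{coleman}.
\end{remark}

Problem \eqref{eq.problem} arose in coordinated robot navigation \cite{arslan}. In that setting, the remark says that three robots forming an equilateral triangle need not choose between the least total travel, the least sum of squares and the shortest longest trip. In any dimension, the double outer Napoleon triangle achieves all three.

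\begin{thebibliography}{9}

\bibitem{coxeter}
H.~S.~M. Coxeter and S.~L. Greitzer, \emph{Geometry Revisited}. Mathematical Association of America, 1967.

\bibitem{arslan}
O.~Arslan and D.~E. Koditschek, ``On the optimality of Napoleon triangles,'' arXiv:1509.07218, 2015.

\bibitem{ion}
P.~D.~F. Ion, ``Geometry and the discrete Fourier transform,'' \emph{AMS Feature Column}, November 2010.

\bibitem{nicollier}
G.~Nicollier, proof of Napoleon's theorem, \emph{Cut the Knot}, October 2016. \url{https://www.cut-the-knot.org/proofs/NapoleonNicollier.shtml}

\bibitem{umeyama}
S.~Umeyama, ``Least-squares estimation of transformation parameters between two point patterns,'' \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, vol.~13, no.~4, pp.~376--380, 1991.

\bibitem{coleman}
J.~Coleman, E.~Kranakis, O.~Morales-Ponce, J.~Opatrny, J.~Urrutia, and B.~Vogtenhuber, ``Minimizing the maximum distance traveled to form patterns with systems of mobile robots,'' arXiv:2006.15664, 2020.

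\end{thebibliography}

\end{document}
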